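# Data-Dependent Hashing for General Norms: Tight Space Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hash functions learned from data are a standard tool for approximate near neighbor search, but their power is poorly understood outside Euclidean space. For $n$ points in a general $d$-dimensional norm, approximation $O(\log d)$ is known to be possible when computation is free, whereas the known lower bound is $\Omega(\log\log d)$. We close this gap and determine the space needed below the threshold. First, we present Multiscale Centering Hashing (MCH). For every norm and every approximation $c$ above an absolute constant, MCH uses space $n^{O(d^{O(1/c)})}$ and query time $n^{0.01}$, up to factors polynomial in $d$ and $\log n$. At $c=O(\log d)$ its space drops to $n^{1.01}$. Second, we prove that for the spectral norm of matrices, every hash index that is polynomially faster than a linear scan needs space $n^{d^{\Omega(1/c)}}$, however it is trained. Hence $\Theta(\log d)$ is the best approximation that polynomial-space hashing can guarantee for all norms. The lower bound also covers decision forests and data structures with few probes, and it gives $\Omega(\min\{p,\log d\})$ for the Schatten $p$-norm.

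**Table 1. Notation.**

| Symbol | Meaning |
|---|---|
| $\lVert x\rVert$, $\lvert x\rvert$ | The given norm and the Euclidean norm on $\mathbb R^d$ |
| $K$ | The dual unit ball, so that $\lVert x\rVert=\max_{u\in K}\langle u,x\rangle$ |
| $\Pi_K$ | Euclidean projection onto $K$ |
| $\mathbb E_P$ | Average over a finite set $P$ |
| $\lVert\cdot\rVert_{S_p}$ | The $\ell_p$-norm of the singular values ($S_\infty$ is the spectral norm) |
| $C$ | An absolute constant, which may change between occurrences |
| $\log$ | Natural logarithm |

## 1 Introduction

A hashing method for similarity search sends nearby points to the same bucket, so that a query inspects only a small part of the database. The hash functions may be drawn without looking at the data [1], [2], or they may be learned. Online sketching hashing (OSH) [3] learns a mean and a few principal directions from a stream. Chen, Yang, Zhao, King and Lyu [4] accelerate this training, and they assess the result by the error of a covariance sketch.

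That guarantee does not concern the neighbors that are retrieved, and it is tied to Euclidean distance. The underlying question is how well learned hash functions can search for neighbors at all. It has a sharp answer in Euclidean space [5], [6]. For general norms, three problems remain. First, the partitions that achieve approximation $O(\log d)$ in [7] come with no efficient way to evaluate them. Second, these partitions give nothing for smaller approximations, such as a constant. Third, the lower bounds leave open that $O(\log\log d)$ is achievable in every norm.

We resolve the three problems together:

- First, we introduce *multiscale centering*. It replaces the mean in OSH by $O(\log d)$ centers, each found by convex minimization. For every norm it gives approximation $O(\varepsilon^{-2}\log d)$ with space and training time $n^{1+\varepsilon}$ and query time $n^\varepsilon$, up to factors $\mathrm{poly}(d,\log n)$.
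- Second, by encoding data and queries at different scales, we obtain every approximation $C\le c\le\log d$ with space $n^{d^{O(1/c)}}$.
- Third, we prove a matching lower bound $n^{d^{\Omega(1/c)}}$ for the spectral norm. For polynomial space, this raises the lower bound on the approximation from $\Omega(\log\log d)$ to the optimal $\Omega(\log d)$.

Section 2 defines the problem and discusses earlier work. Section 3 presents the algorithm, the hard distribution and the theorems. Section 4 contains the proofs, and Section 5 concludes. The results are theoretical, and we report no experiments.

## 2 Problem Definition and Related Work

### 2.1 Notations and Problem Definition

In the *$c$-approximate near neighbor problem* ($c$-ANN), we preprocess $x_1,\dots,x_n\in\mathbb R^d$, where $n,d\ge2$. If a query $q$ is within distance $1$ of a data point, we must find, with probability at least $2/3$, a data point within distance $c$ of $q$.

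The norm is given by an evaluation oracle, and time counts arithmetic operations and oracle calls. We assume

$$|x|\le\|x\|\le d^2|x|. \tag{1}$$

Every norm satisfies (1) after a linear change of coordinates, which the ellipsoid method can find [8].

For the lower bound we need a model of hashing that allows arbitrary training.

**Definition 1 (hash index).** A deterministic hash index maps each data set to a finite rooted tree. Each node holds a *record*, which fixes its number of children and may *report* one index $i\in\{1,\dots,n\}$. The *address* $\sigma$ of a node lists the records of its proper ancestors and the child numbers on the path to it.

A rule fixed in advance assigns a region $A_\sigma\subseteq\mathbb R^d$ to each address. The root has region $\mathbb R^d$, and the region of a child lies in that of its parent. A query *visits* the nodes whose regions contain it. It succeeds if a visited node reports a point within distance $c$. All maps and regions are measurable.

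A *hash index* is a distribution over deterministic ones. It has three parameters:

- the size $S$ bounds the number of nodes;
- the cost $L$ bounds the expected number of visited nodes, for every data set and every query;
- the description length $w$ bounds the number of bits in an address together with the record stored there.

**Remark 1.** Records are arbitrary functions of the data, and computation is free.

- A hash table is a node whose record describes the learned function and whose children are the slots. The points in a slot are its leaf children. Regions may overlap, so multiple tables, filter trees and decision forests are included.
- Consider any data structure with $M\ge2$ cells of $w_0$ bits that outputs a neighbor's index after $t$ adaptive probes. Unrolling the probes and the output gives a hash index with $S\le3nM^t$, $L=t+2$ and $w=O(t(w_0+\log M)+\log n)$.

### 2.2 Hashing for General Norms

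For $\ell_\infty$, Indyk [9] obtains approximation $O(\log\log d)$ in polynomial space. This is optimal for decision trees and related models [10], [11]. To our knowledge, no stronger lower bound on the approximation was known for any norm in these models. All symmetric norms admit approximation $\mathrm{poly}(\log\log n)$ when $d=n^{o(1)}$ [12].

For general norms, Andoni, Naor, Nikolov, Razenshteyn and Waingarten obtain $O(\log d)$ when only memory probes are counted, and they obtain $O(p)$ for $S_p$ [7]. With efficient queries, they obtain $\exp(\widetilde O(\sqrt{\log d}))$ [13]. Naor's average John theorem [14] shows that suitable Euclidean embeddings exist. Kush, Nikolov and Tang [15] turn efficiently computable embeddings of this kind into data structures, and they ask for such embeddings for all norms.

We use several earlier ideas. Centering a nonlinear map by a translation appears in [7], [13], [15]. Our unbalanced split follows [9], our lookup tables follow [1], [16], and our hyperplane bits follow [2]. The hard distribution is a noncommutative relative of the one in [10]. Its analysis combines spectral decay with hypercontractivity, as Klartag and Regev do for random subspaces [17]. Deriving search lower bounds from expansion follows Panigrahy, Talwar and Wieder [18].

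## 3 Our Proposal

### 3.1 Motivation and Multiscale Centering

OSH centers the data at the minimizer of a quadratic loss. We instead use a family of losses that runs from a quadratic to the given norm. For $\lambda>0$, the Moreau envelope of the norm and its maximizer are

$$F_\lambda(x)=\max_{u\in K}\Big(\langle u,x\rangle-\frac{|u|^2}{2\lambda}\Big),\qquad u_\lambda(x)=\Pi_K(\lambda x). \tag{2}$$

> **Algorithm 1: Multiscale Centering**
>
> **Input:** a set $P$ of Euclidean diameter at most $10d$, and an integer $1\le J\le\log_2(100d^6)$.
>
> 1. Set $b=(100d^6)^{1/J}$ and $\lambda_j=b^j/(100d^2)$ for $j=0,\dots,J$.
> 2. For each $j$, find a minimizer $z_j$ of $z\mapsto\mathbb E_PF_{\lambda_j}(x-z)$.
> 3. Return the following maps, defined on all of $\mathbb R^d$:
> $$\phi(x)=\Big(\frac{u_{\lambda_j}(x-z_j)}{\sqrt{\lambda_j}}\Big)_{j<J},\qquad \psi(x)=\Big(\frac{u_{\lambda_{j+1}}(x-z_j)}{\sqrt{\lambda_{j+1}}}\Big)_{j<J},$$
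> $$V(x)=\sum_{j<J}\big(F_{\lambda_{j+1}}(x-z_j)-F_{\lambda_j}(x-z_j)\big).$$

**Remark 2.**

- Only the centers are learned. Wherever the projection is inactive, $u_\lambda(x-z)=\lambda(x-z)$, which is ordinary centering.
- Data points are encoded by $\phi$ and queries by $\psi$. Shifting the query by one scale keeps near pairs correlated even when $J$ is a constant.

### 3.2 Multiscale Centering Hashing

We cut $\mathbb R^d$ by a randomly shifted grid of side $10\sqrt d$ and run Algorithm 2 in each nonempty cell. A query starts at the root of its own cell. MCH consists of $\lceil2n^\varepsilon\rceil$ independent copies of this structure.

> **Algorithm 2: Building an MCH Tree**
>
> **Input:** $P$, $J$ and $\kappa\in(0,1]$.
>
> 1. Run Algorithm 1. Put $m=\mathbb E_PV$ and $m_0=100J/\kappa^2$. Let $\beta(t)$ be the fraction of $P$ with $V\ge t$, and let $t_*$ maximize $t^2\beta(t)$ over $t\ge0$.
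> 2. *Cluster node*, if $m\le m_0$. Let $\bar x\in P$ be nearest to $z_J$. A query with $\|q-\bar x\|\le4m_0+2$ returns $\bar x$. Other queries go to $\{x\in P:\|x-\bar x\|>4m_0\}$.
> 3. *Tail node*, if $m>m_0$ and $t_*\ge100m$. Choose $[t,t+6J)\subseteq[t_*/2,t_*)$ with $\beta(t)-\beta(t+6J)\le\kappa\beta(t_*)$. A query with $V(q)<t+3J$ goes to $P\cap\{V<t+6J\}$. Other queries go to $P\cap\{V\ge t\}$.
> 4. *Hash node*, otherwise. Apply one of the two rules below.
> 5. Recurse on each nonempty child with fresh randomness.

*Table rule.* A query with $V(q)<m/4$ goes to $P\cap\{V<m/2\}$. A query with $V(q)>3m$ goes to $P\cap\{V\ge2m\}$. For the other queries, put

$$\gamma=\frac1{5\sqrt b},\qquad \rho=\frac{\gamma^2}{4000},\qquad \ell=\Big\lceil C\gamma^{-2}\log\frac1{\varepsilon\rho}\Big\rceil .$$

Draw an $\ell\times dJ$ matrix $R$ with independent uniform entries $\pm\ell^{-1/2}$. Let $\mathcal N$ be the set of points of $\frac{\gamma\sqrt m}{32\sqrt\ell}\mathbb Z^\ell$ with length at most $11\sqrt m$. If $\mathbb E_P|R\phi|^2\le8m$, create the children

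$$P_y=\{x\in P:\langle R\phi(x),y\rangle\ge\gamma m/2\},\qquad y\in\mathcal N.$$

The query rounds $R\psi(q)$ to a nearest lattice point $y$ and goes to $P_y$, if that child exists.

*Bit rule.* Split data and queries by the bit $\operatorname{sgn}\langle g,(\phi(x),\sqrt m)\rangle$, where $g$ is standard Gaussian. Redraw $g$ until each side holds at least a fraction $\rho$ of $P$. For this rule, $\rho$ is an absolute constant fixed in Section 4.3.

### 3.3 A Hard Distribution

The points are $D\times D$ matrices, so $d=D^2$. Fix integers $T\ge1$ and $B\ge2$ with $B^{2T}\le\sqrt D$. Put

$$k_0=\lfloor\sqrt D\rfloor,\qquad k_j=k_0B^j,\qquad k=k_{2T-1}\le D/2.$$

Let $G$ and $G''$ be independent $D\times k$ standard Gaussian matrices, and let $G'=\sqrt{1-T^{-2}}\,G+T^{-1}G''$. Write $G_j$ for the first $k_j$ columns of $G$, and define $G'_j$ likewise. The *planted pair* is

$$x=\frac1D\sum_{t=0}^{T-1}G_{2t}G_{2t}^\top,\qquad q=\frac1D\sum_{t=0}^{T-1}G'_{2t+1}(G'_{2t+1})^\top. \tag{3}$$

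**Remark 3.** The columns of $G$ define a random increasing chain of subspaces. The data point sees its even levels and the query sees its odd levels. The levels interlace, so the two matrices are at spectral distance $O(1)$, whereas independent points are at distance $\Omega(T)$. However, each level is only a $1/B$ fraction of the next. Lemma 2 shows that this leaves little dependence for a hash function to exploit.

### 3.4 Analysis

The upper bound rests on the following lemma, proved in Section 4.2.

**Lemma 1 (multiscale centering).** The output of Algorithm 1 satisfies, for all $x,y\in\mathbb R^d$:

1. $\mathbb E_P\phi=0$ and $V(x)\ge0$.
2. Both $|V(x)-V(y)|$ and $|\phi(x)-\phi(y)|^2$ are at most $2J\|x-y\|$.
3. $|\phi(x)|^2\le4V(x)$ and $|\psi(x)|^2\le8V(x)$.
4. $\langle\phi(x),\psi(y)\rangle\ge\big(V(x)-2J\|x-y\|\big)/\sqrt b$.
5. $\mathbb E_P\|x-z_J\|\le\mathbb E_PV+1$.

**Theorem 1 (MCH).** There is an absolute constant $C$ such that the following hold for every norm satisfying (1) and every $\varepsilon\in[1/n,1]$.

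(a) For every $c\ge C$, $c$-ANN can be solved with query time $n^\varepsilon\,\mathrm{poly}(d,\log n)$, and with space and expected construction time
$$n^{C\,d^{C/c}\log(2/\varepsilon)}\,\mathrm{poly}(d).$$

(b) For $c=C\varepsilon^{-2}\log d$, the same query time is achieved with space and expected construction time $n^{1+\varepsilon}\,\mathrm{poly}(d,\log n)$.

The proof is in Section 4.3. The lower bound rests on a second lemma, proved in Section 4.4.

**Lemma 2 (interlaced subspaces).** Let $(x,q)$ be the pair (3), and let $\delta,\eta\in(0,1]$ satisfy $\delta\eta\ge6/\sqrt B$. For all measurable $f,g$ with values in $[0,1]$,
$$\mathbb E[f(x)g(q)]\le2\,(\mathbb Ef(x))^{\frac1{1+\delta}}(\mathbb Eg(q))^{\frac1{1+\eta}}+\zeta,\qquad \zeta=\exp\Big(-\frac{\sqrt{k_0}}{2T^2}\Big).$$

**Theorem 2 (lower bound).** For every $\delta\in(0,1/2)$ there are $a>0$ and $n_0$ with the following property. Let $n\ge n_0$, $d=D^2\ge(\log n)^{20}$, $p\in[1,\infty]$ and $\bar p=\min\{p,\log d\}$. If $1\le c\le a\bar p$, then every hash index for $c$-ANN in $(\mathbb R^{D\times D},\|\cdot\|_{S_p})$ with $Lw\le n^{1-2\delta}$ has size
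$$S\ge n^{\exp(a\bar p/c)}.$$
For the spectral norm, this reads $S\ge n^{d^{a/c}}$.

The proof is in Section 4.5.

**Remark 4.** Suppose that $(\log n)^{20}\le d\le n^{a}$ for a small constant $a$, and that coordinates have $O(\log n)$ bits. Then MCH with $\varepsilon=0.01$ is a hash index with $Lw\le\sqrt n$. The theorems have the following consequences.

- For $C\le c\le a\log d$, the least size that suffices for every $d$-dimensional norm, among hash indexes with $Lw\le\sqrt n$, is $n^{d^{\Theta(1/c)}}$. Dimensions that are not squares are handled by padding.
- Polynomial size is possible for all norms exactly when $c=\Omega(\log d)$. For $S_p$ with $p\le\log d$, the approximation $O(p)$ of [7] is optimal for such indexes.
- By Remark 1, any $t$-probe structure for the spectral norm with $t^2(w_0+\log M)\le n^{1/3}$ needs $t\log M\ge(d^{a/c}-2)\log n$ when $c\le a\log d$.

## 4 Theoretical Proof

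### 4.1 Preliminaries

We use the following standard results.

**Fact 1 (Moreau [19]).** The function $F_\lambda$ is convex, and its gradient $u_\lambda$ is $\lambda$-Lipschitz in the Euclidean norm. We have $F_\lambda(x)=\min_y(\|y\|+\frac\lambda2|x-y|^2)$, with minimizer $x-u_\lambda(x)/\lambda$. The projection satisfies
$$\langle v-u_\lambda(x),\ \lambda x-u_\lambda(x)\rangle\le0\qquad(v\in K). \tag{4}$$

**Fact 2 (random projections [20], [2]).** Let $R$ have $\ell$ rows and independent uniform entries $\pm\ell^{-1/2}$. For $0<\tau\le1$,
$$\Pr\big[|\langle Rv,Rv'\rangle-\langle v,v'\rangle|>\tau|v||v'|\big]\le4e^{-\ell\tau^2/C}.$$
Also $\mathbb E\exp(\ell|Rv|^2/4)\le2^{\ell/2}$ for unit $v$. By Jensen's and Markov's inequalities, a fixed finite family therefore satisfies $\sum|Rv_i|^2\le2\sum|v_i|^2$ except with probability $e^{-\ell/C}$. A Gaussian hyperplane separates two vectors with probability equal to their angle divided by $\pi$.

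**Fact 3 (Cantelli).** If $\mathbb EZ=0$ and $\mathbb EZ^2\le v$, then $\Pr[Z\ge t]\le v/(v+t^2)$ for $t>0$.

**Fact 4 (Gaussian analysis [21]).** A square-integrable function on Gaussian space $\mathbb R^N$ has an orthogonal Hermite decomposition $f=\sum_rf_r$. The degree-$r$ components correspond, isometrically and $O(N)$-equivariantly, to symmetric tensors in $(\mathbb R^N)^{\otimes r}$. For $\tau$-correlated standard Gaussians, $\mathbb E[f(G)g(G')]=\sum_r\tau^r\langle f_r,g_r\rangle$. Nelson's hypercontractive inequality states that
$$\sum_r\delta^r\|f_r\|_{L_2}^2\le\|f\|_{L_{1+\delta}}^2\qquad(0<\delta\le1).$$

**Fact 5 (Weyl [22]).** The $O(N)$-invariant tensors in $(\mathbb R^N)^{\otimes r}$ vanish for odd $r$. For even $r$, they are spanned by the tensors obtained by pairing the $r$ positions and placing $\sum_ie_i\otimes e_i$ on each pair.

**Fact 6 (Gaussian concentration [23]).** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2}$. For $k\le D$, the singular values of a $D\times k$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt D$, except with probability $2e^{-s^2/2}$.

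### 4.2 Proof of Lemma 1

By (2), $F_\lambda$ is nondecreasing in $\lambda$ and $1$-Lipschitz with respect to $\|\cdot\|$. By (1), every $u\in K$ has $|u|\le d^2$. Hence
$$\|x\|-\frac{d^4}{2\lambda}\le F_\lambda(x)\le\frac{\lambda|x|^2}2. \tag{5}$$
In particular, the centers exist. Note also that $b\ge2$ and $\lambda_J=d^4$.

*Part 1.* Optimality of $z_j$ gives $\mathbb E_Pu_{\lambda_j}(x-z_j)=0$. Monotonicity in $\lambda$ gives $V\ge0$.

*Part 2.* The function $V$ is a signed sum of $2J$ functions that are $1$-Lipschitz. Adding (4) at $x$ and at $y$ gives
$$|u_\lambda(x)-u_\lambda(y)|^2\le\lambda\langle u_\lambda(x)-u_\lambda(y),x-y\rangle\le2\lambda\|x-y\|.$$
Divide by $\lambda$ and sum over the scales.

For Parts 3 and 4 it suffices to treat one scale and sum. Write $\lambda=\lambda_j$ and $\lambda'=b\lambda$, and translate so that $z_j=0$.

*Part 3.* Substituting $u_\tau(x)$ into the definition of $F_{2\tau}(x)$ gives
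$$F_{2\tau}(x)-F_\tau(x)\ge|u_\tau(x)|^2/(4\tau). \tag{6}$$
The choice $\tau=\lambda$ proves the bound on $\phi$.

Next put $u=u_\tau(x)$ and $v=u_{2\tau}(x)$. The two instances of (4) imply $\langle v-u,v-2u\rangle\le0$. Therefore $(|v|-|u|)(|v|-2|u|)\le0$, and so $|v|\le2|u|$. Now (6) with $\tau=\lambda'/2\ge\lambda$ gives
$$F_{\lambda'}(x)-F_\lambda(x)\ge|u_{\lambda'}(x)|^2/(8\lambda').$$

*Part 4.* Put $u=u_\lambda(x)$ and $v=u_{\lambda'}(y)$. By (4),
$$\frac{\langle u,v\rangle}{\lambda}\ge\langle v,x\rangle-\langle u,x\rangle+\frac{|u|^2}\lambda\ge\langle v,x\rangle-F_\lambda(x).$$
Moreover,
$$\langle v,x\rangle\ge F_{\lambda'}(y)-\|x-y\|\ge F_{\lambda'}(x)-2\|x-y\|.$$
This scale contributes $\langle u,v\rangle/(\lambda\sqrt b)$ to $\langle\phi(x),\psi(y)\rangle$, which proves the claim.

*Part 5.* Let $M_j=\min_z\mathbb E_PF_{\lambda_j}(x-z)$. The $j$-th term of $\mathbb E_PV$ is at least $M_{j+1}-M_j$, so $\mathbb E_PV\ge M_J-M_0$. By (5), $M_J\ge\mathbb E_P\|x-z_J\|-1/2$ and $M_0\le\lambda_0(10d)^2/2=1/2$. ∎

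### 4.3 Proof of Theorem 1

For (a), use the table rule with $\kappa=1$ and $J=\lfloor\min\{c/500,\log_2(100d^6)\}\rfloor$. Then $b\le Cd^{C/c}$. For (b), use the bit rule with $J=\lfloor\log_2(100d^6)\rfloor$, so that $b\le4$. Here $\kappa=\Theta(\varepsilon)$ is chosen below.

Fix a query $q$ and a data point $x^*$ with $\|x^*-q\|\le1$. Grid cells have Euclidean diameter $10d$. The grid separates $q$ from $x^*$ with probability at most $\sum_i|q_i-x^*_i|/(10\sqrt d)\le1/10$.

We establish two properties of every node, for a suitable exponent $\alpha\ge1+\kappa$.

- **Size.** The relative sizes $s_i$ of the children satisfy $\sum_is_i^\alpha\le1$ and $s_i\le1-\Omega(d^{-6})$.
- **Retention.** Suppose the node contains $x^*$. At a cluster or tail node, the query is answered or moves to a child containing $x^*$. At a hash node, with probability at least $1-\varepsilon\rho$, it moves to a child that contains $x^*$ and has relative size at most $1-\rho$.

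*Cluster nodes.* By Lemma 1(5), $\|\bar x-z_J\|\le m+1$, and at least half of $P$ lies within $2(m+1)$ of $z_J$. That half lies within $4m_0$ of $\bar x$ and is removed. A returned point is within $5m_0\le c$ of $q$. If no point is returned, the triangle inequality puts $x^*$ in the child.

*Tail nodes.* Put $W=t_*^2\beta(t_*)$, so that $\beta(t)\le W/t^2$ for all $t>0$. Then
$$m=\int_0^\infty\beta(t)\,dt\le2\sqrt W.$$
By Lemma 1(2), $t_*\le\max_PV\le m+20Jd^3\le2md^3$. Together with Markov's inequality, this gives
$$\frac1{16d^6}\le\beta(t_*)\le\frac1{100},\qquad \beta(t_*/2)\le4\beta(t_*).$$
The interval $[t_*/2,t_*)$ contains at least $4/\kappa$ disjoint intervals of length $6J$. One of them meets the requirement in Algorithm 2.

Let $s=\beta(t+6J)$, so that $1/(16d^6)\le s\le0.04$. The children have relative sizes $1-s$ and at most $(1+\kappa)s$. Size follows from
$$(1-s)^{1+\kappa}+((1+\kappa)s)^{1+\kappa}\le1-s+s(e^2s)^\kappa\le1.$$
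Retention follows from $|V(q)-V(x^*)|\le2J$.

*Hash nodes.* Here $W\le t_*m\le100m^2$. Splitting the integral for $m$ at $m/2$ and $400m$ gives $m\le m/2+400m\,\beta(m/2)+m/4$. Thus
$$\beta(m/2)\ge1/1600,\qquad \beta(1000m)\le10^{-4}. \tag{7}$$

*The table rule.* The children $\{V<m/2\}$ and $\{V\ge2m\}$ have relative size at most $1-1/1600$, by (7) and Markov's inequality. Since $m>100J$, a query sent to either one retains $x^*$.

Suppose the children $P_y$ are created. On $P$, the function $\langle R\phi(x),y\rangle$ has mean zero and second moment at most $8m\cdot121m$. By Fact 3, each $P_y$ has relative size at most $1-\rho$. A volume comparison gives $|\mathcal N|\le(C/\gamma)^\ell$. Hence Size holds with
$$\alpha=\rho^{-1}\log(|\mathcal N|+2)=O\big(b^3\log(2/\varepsilon)\big).$$

Now suppose $m/4\le V(q)\le3m$. Lemma 1 gives
$$|\phi(x^*)|\le4\sqrt m,\qquad|\psi(q)|\le5\sqrt m,\qquad\langle\phi(x^*),\psi(q)\rangle\ge\frac{m/4-4J}{\sqrt b}\ge\gamma m.$$
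By Fact 2, the following hold together with probability at least $1-\varepsilon\rho$:

- $\mathbb E_P|R\phi|^2\le8m$, so the children are created;
- $|R\phi(x^*)|\le8\sqrt m$ and $|R\psi(q)|\le10\sqrt m$;
- $\langle R\phi(x^*),R\psi(q)\rangle\ge3\gamma m/4$.

Rounding moves $R\psi(q)$ by at most $\gamma\sqrt m/64$. Therefore $y\in\mathcal N$ and $\langle R\phi(x^*),y\rangle\ge5\gamma m/8$. This proves Retention.

*The bit rule.* Parts 3 and 4 of Lemma 1, with $y=x$, give $|\phi(x)|^2\ge V(x)/(8b)\ge V(x)/32$. By (7), at least a $1/2000$ fraction of $P$ satisfies
$$\sqrt m/8\le|\phi(x)|\le64\sqrt m.$$
Fix such an $x$. As $x'$ ranges over $P$, the component of $\phi(x')$ along $\phi(x)$ has mean zero and second moment at most $4m$. By Fact 3, this component is below $\sqrt m/16$ for at least a $1/1025$ fraction of $P$. For these $x'$, the angle between $(\phi(x),\sqrt m)$ and $(\phi(x'),\sqrt m)$ is at least an absolute constant.

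Consequently, the expected fraction of pairs separated by a Gaussian bit is at least an absolute constant $c_1>0$. If the smaller side has relative size $s\le1/2$, the separated fraction is at most $2s$. Hence $s\ge\rho:=c_1/4$ with probability at least $c_1/2$. The redrawing thus takes $O(1)$ trials in expectation, and Size holds with $\alpha=1+\kappa$.

By Lemma 1(2), the vectors for $q$ and $x^*$ make an angle of at most $\frac\pi2\sqrt{2J/m}\le\kappa$. Conditioned on $g$ being accepted, they are separated with probability at most $\kappa/c_1$. The choice $\kappa=c_1\rho\varepsilon$ proves Retention.

*Totals.* By Size, the depth is $O(d^6\log n)$, and the sets at each depth satisfy $\sum|P|\le\sum|P|^\alpha\le n^\alpha$. A node has at most $e^\alpha$ children, counting empty ones. These facts bound the space and construction time of one copy.

Since $1-\varepsilon\rho\ge(1-\rho)^\varepsilon$, Retention and induction show that a query starting at a set $P\ni x^*$ succeeds with probability at least $|P|^{-\varepsilon}$. One copy therefore succeeds with probability at least $0.9n^{-\varepsilon}$. Some copy succeeds with probability at least $1-e^{-1.8}>2/3$. This gives (a), and it gives (b) after halving $\varepsilon$.

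*Precision.* By (5), all centers lie within $\mathrm{poly}(d)$ of their cell. The ellipsoid method [8] solves the convex programs in Fact 1 and Algorithm 1 to accuracy $\xi$, using $\mathrm{poly}(d,\log(1/\xi))$ work per point. The first program is strongly convex and the second has a Lipschitz gradient. Hence the computed maps, after rounding, satisfy Lemma 1 on the cell up to additive errors $\mathrm{poly}(d)\sqrt\xi$. The routing and size estimates above have slack at least $1/\mathrm{poly}(d)$, so $\xi=d^{-C}$ suffices. ∎

### 4.4 Proof of Lemma 2

Regard $f$ and $g$ as functions of $G$ and $G'$. With $k_{-2}=k_{-1}=0$, define the column blocks
$$I_s=(k_{2s-2},k_{2s}],\qquad I'_t=(k_{2t-1},k_{2t+1}],\qquad 0\le s,t<T.$$
The function $f$ depends only on the columns in $\bigcup_sI_s$, and it is invariant under right multiplication by $\prod_sO(I_s)$. Likewise, $g$ is invariant under $\prod_tO(I'_t)$. We bound the angle between the two spaces of invariants in each degree.

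*Degree two.* Define the unit tensors
$$\omega_s=|I_s|^{-1/2}\sum_{i\in I_s}e_i\otimes e_i,\qquad \omega'_t=|I'_t|^{-1/2}\sum_{i\in I'_t}e_i\otimes e_i.$$
Their inner products form the matrix $M_{st}=|I_s\cap I'_t|/\sqrt{|I_s||I'_t|}$. Every block has at least $k_0$ elements, and its size is at least half of its right endpoint. Thus $M$ is bidiagonal, with entries at most $\sqrt{2/B}$. Consequently,
$$\|M\|_{S_\infty}\le\theta:=3/\sqrt B.$$

*Degree $2h\le\sqrt{k_0}$.* For a pairing $\pi$ of $2h$ positions, define the isometry
$$U_\pi:(\mathbb R^T)^{\otimes h}\to(\mathbb R^k)^{\otimes2h}.$$
It sends $e_{s_1}\otimes\dots\otimes e_{s_h}$ to the tensor that carries $\omega_{s_i}$ on the $i$-th pair. Define $U'_\pi$ in the same way from the $\omega'_t$. Let $U=[U_\pi]_\pi$ and $U'=[U'_\pi]_\pi$ be the concatenations. By Fact 5, applied to each block, their ranges are the two spaces of invariant tensors.

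The union of two pairings $\pi,\pi'$ is a collection of alternating cycles. Let $\mathrm{cyc}(\pi,\pi')$ be their number, where a common pair counts as one cycle. Up to reordering factors, $U_\pi^\top U'_{\pi'}$ is a tensor product with one factor per cycle.

Consider a cycle with $l$ pairs from each pairing. A nonzero contribution requires the same column index at all positions of the cycle. Since the blocks within each family are disjoint, the only nonzero entries of this factor are indexed by $(s,\dots,s)$ and $(t,\dots,t)$. They equal
$$\frac{|I_s\cap I'_t|}{(|I_s||I'_t|)^{l/2}}\le k_0^{1-l}M_{st}.$$
The entries are nonnegative, so the factor has norm at most $\theta k_0^{1-l}$. Multiplying over the cycles gives
$$\|U_\pi^\top U'_{\pi'}\|_{S_\infty}\le(\theta k_0)^{\mathrm{cyc}(\pi,\pi')}k_0^{-h}. \tag{8}$$
The same calculation, with $1$ in place of $\theta$, bounds $U_\pi^\top U_{\pi'}$ and $(U'_\pi)^\top U'_{\pi'}$.

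For fixed $\pi$,
$$\sum_{\pi'}y^{\mathrm{cyc}(\pi,\pi')}=y(y+2)\cdots(y+2h-2). \tag{9}$$
Indeed, the $\pi'$-partner of the first position either closes a cycle, in one way, or merges two pairs of $\pi$, in $2h-2$ ways. Induction gives (9).

Apply the Schur test to the matrices of block norms. Since $B\le k_0$, we have $2h/k_0\le\theta$. Hence (8) and (9) give
$$\|U^\top U'\|_{S_\infty}\le(\theta+2h/k_0)^h\le(2\theta)^h,$$
$$\|U^\top U-I\|_{S_\infty}\le\prod_{i<h}\Big(1+\frac{2i}{k_0}\Big)-1\le e^{1/4}-1<\frac12.$$
The last bound also holds for $U'$. Therefore all $v\in\operatorname{range}U$ and $v'\in\operatorname{range}U'$ satisfy
$$|\langle v,v'\rangle|\le2(2\theta)^h|v||v'|. \tag{10}$$

*Summing the degrees.* By Fact 4, $f_r$ and $g_r$ correspond to tensors in $(\mathbb R^D)^{\otimes r}\otimes(\mathbb R^k)^{\otimes r}$. Fixing the $r$ row indices leaves invariant tensors in $(\mathbb R^k)^{\otimes r}$. Odd degrees therefore vanish. For $2h\le\sqrt{k_0}$, inequality (10) and Cauchy–Schwarz over the row indices give
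$$|\langle f_{2h},g_{2h}\rangle|\le2(\delta\eta)^h\|f_{2h}\|_{L_2}\|g_{2h}\|_{L_2}.$$
By Cauchy–Schwarz and Nelson's inequality, these degrees contribute at most $2\|f\|_{L_{1+\delta}}\|g\|_{L_{1+\eta}}$ to $\mathbb E[fg]$. Since $0\le f,g\le1$, this is at most the first term in the lemma. The remaining degrees contribute at most
$$(1-T^{-2})^{\sqrt{k_0}/2}\|f\|_{L_2}\|g\|_{L_2}\le\zeta.\qquad∎$$

### 4.5 Proof of Theorem 2

Set
$$T=\lceil200c\rceil,\qquad B=\big\lfloor\min\{2^p,\sqrt D\}^{1/(2T)}\big\rfloor.$$
We have $\log\min\{2^p,\sqrt D\}\ge\bar p/4$ and $\bar p/c\ge1/a$. For sufficiently small $a=a(\delta)\le1/201$, it follows that $T\le\log d$ and
$$\sqrt B\ge e^{\bar p/(4000c)}\ge12\delta^{-2}e^{a\bar p/c}. \tag{11}$$
Put $\eta=6/(\delta\sqrt B)\le1$.

Draw $x_1,\dots,x_n$ independently as in (3). Choose a uniform index $i^*$, and draw $q$ so that $(x_{i^*},q)$ is a planted pair.

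*Only $i^*$ is a valid answer.* We may write $x_{i^*}=G\Lambda G^\top/D$ and $q=G'\Lambda'(G')^\top/D$. Here $\Lambda$ and $\Lambda'$ are diagonal, their entries lie in $[0,T]$, and corresponding entries differ by at most $1$. Also $\operatorname{tr}\Lambda=\sum_tk_{2t}\le D$.

By Fact 6, except with probability $e^{-\Omega(D)}$, the matrices $G,G',G''$ have spectral norm at most $3\sqrt D$, and $G'_0$ has least singular value at least $\sqrt{D/2}$. Then $\|G'-G\|_{S_\infty}\le6\sqrt D/T$. The identity
$$D(q-x_{i^*})=G(\Lambda'-\Lambda)G^\top+(G'-G)\Lambda'(G')^\top+G\Lambda'(G'-G)^\top$$
gives $\|q-x_{i^*}\|_{S_\infty}\le45$. This difference has rank at most $2k\le2^pk_0$. Hence
$$\|q-x_{i^*}\|_{S_p}\le90k_0^{1/p}.$$

Choose an orthonormal basis $v_1,\dots,v_{k_0}$ of the column space of $G'_0$. Then $v_l^\top qv_l\ge T/2$ for every $l$. For $i\ne i^*$, the quantity $v_l^\top x_iv_l$ is distributed as $|\Lambda^{1/2}\xi|^2/D$, with $\xi$ standard Gaussian. By Fact 6, it exceeds $4$ with probability at most $e^{-D/(2T)}$. The $S_p$-norm dominates the $\ell_p$-norm of the diagonal in any orthonormal basis. A union bound therefore gives
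$$\|q-x_i\|_{S_p}\ge(T/2-4)k_0^{1/p}\ge96c\,k_0^{1/p}\qquad(i\ne i^*).$$
Since $\log n\le D^{1/10}$, all these estimates hold with probability at least $0.99$ for large $n$.

After dividing all points by $93k_0^{1/p}$, the query has a near neighbor and $i^*$ is the only valid answer. The slack also permits rounding coordinates to $O(\log d)$ bits. A correct index must thus report $i^*$ with probability at least $0.65$.

*A node reveals few data points.* Fix the randomness of the index. For an address $\sigma$, let $\mathcal B_\sigma$ be the event that the tree has a node at $\sigma$. For $\tau=(\sigma,r)$, let $\mathcal B_\tau$ be the event that this node exists and has record $r$. These events depend only on the data, and we ignore those of probability zero.

Let $h_{\sigma,i}$ and $h_{\tau,i}$ be the densities of $x_i$ conditioned on these events, relative to its unconditional law. For a nonroot address, $\mathcal B_\sigma$ equals the event $\mathcal B_\tau$ of its parent. At the root, $h_{\sigma,i}=1$.

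Say that a node $\tau$ *exposes* $i$ if it reports $i$ or if $h_{\tau,i}(x_i)>4$. Superadditivity of relative entropy with respect to a product measure gives
$$\sum_i\mathbb E\big[h_{\tau,i}\log h_{\tau,i}-h_{\tau,i}+1\big]\le\log\frac1{\Pr[\mathcal B_\tau]}.$$
The integrand is nonnegative, and it is at least $h_{\tau,i}/2$ where $h_{\tau,i}>4$. So, given $\mathcal B_\tau$, the expected number of exposed indices is at most $1+2\log(1/\Pr[\mathcal B_\tau])$.

Call $\tau$ *rare* if $\Pr[\mathcal B_\tau]<2^{-w}/200$. There are at most $2^{w+1}$ possible pairs $\tau$, so the tree contains a rare node with probability at most $0.01$. A node that is not rare exposes at most $14w$ indices in conditional expectation.

*The query seldom reaches a node exposing $i^*$.* Let $\mathcal E_{\sigma,i}$ be the event that $\mathcal B_\sigma$ holds, that $h_{\sigma,i}(x_i)\le4$, and that the node at $\sigma$ is not rare and exposes $i$. Define
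$$f_\sigma(x)=\frac1{4n\Pr[\mathcal B_\sigma]}\sum_i\Pr[\mathcal E_{\sigma,i}\mid x_i=x].$$
Since $\Pr[\mathcal B_\sigma\mid x_i=x]=\Pr[\mathcal B_\sigma]\,h_{\sigma,i}(x)$, we have $0\le f_\sigma\le1$. The preceding paragraph gives $\mathbb Ef_\sigma\le4w/n$.

Let $\nu$ be the law of $q$. Given $i^*$ and $x_{i^*}$, the query is independent of the other data points. Lemma 2 therefore yields
$$\begin{aligned}
\Pr[\mathcal E_{\sigma,i^*},\ q\in A_\sigma]&=4\Pr[\mathcal B_\sigma]\ \mathbb E[f_\sigma(x)\mathbf 1_{A_\sigma}(q)]\\
&\le\Pr[\mathcal B_\sigma]\Big(32\,w\,n^{\delta-1}\,\nu(A_\sigma)^{\frac1{1+\eta}}+4\zeta\Big).
\end{aligned} \tag{12}$$

Suppose that a visited node reports $i^*$ and that no node is rare. Consider the first node on its path that exposes $i^*$. This node is visited, and its address satisfies the event on the left of (12).

It remains to sum (12) over all addresses and average over the randomness of the index. We have $\sum_\sigma\Pr[\mathcal B_\sigma]\le S$. The sum $\sum_\sigma\Pr[\mathcal B_\sigma]\nu(A_\sigma)$ is the expected number of nodes visited by a query independent of the data, so its average is at most $L$. Finally, $s^{1/(1+\eta)}\le S^\eta(s+1/S)$ for $0\le s\le1$, and $L\ge1$. Hence
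$$0.65\le0.01+64\,S^\eta Lw\,n^{\delta-1}+4S\zeta\le0.01+64\,S^\eta n^{-\delta}+4S\zeta.$$

If $4S\zeta\ge0.1$, then for large $n$,
$$\log S\ge\frac{d^{1/8}}{4\log^2d}-\log40\ge d^{1/10}\ge e^{a\bar p/c}\log n.$$
Otherwise $S^\eta\ge n^\delta/128\ge n^{\delta/2}$, and (11) gives
$$S\ge n^{\delta^2\sqrt B/12}\ge n^{\exp(a\bar p/c)}.\qquad∎$$

## 5 Conclusions

In the worst case over $d$-dimensional norms, and in the range of Remark 4, data-dependent hashing with approximation $c$ has space complexity $n^{d^{\Theta(1/c)}}$. Learning a few centers per node attains this bound, and the spectral norm shows that no other training procedure improves its form.

The constants in the two exponents differ, and the polynomial factors in $d$ are large. The lower bound applies to the model of Definition 1, and it does not exclude unrestricted data structures that make polynomially many adaptive probes. MCH is trained on stored data. Whether it can be trained in a single pass with little memory, as OSH is, remains open.
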